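# The Exact Approximability of Strategic Classification with Endogenous Improvements

Claude

*Autonomous unpublished manuscript*

## Abstract

In improvement-aware strategic classification, agents pay to change their features, and their true labels change as a result. Shrivastava et al. (2026) proved that the problem has small sample complexity under a single-index outcome law and linear-decomposable costs. We determine what can be achieved in polynomial time. The optimal approximation ratio for accuracy is $e/(e+1)$. More precisely, when the optimal error is $v$, the best efficient guarantee is an explicit function $\Phi(v)$, asymptotic to $\sqrt{2v}$ for small $v$.

Given the index direction, a randomized quantile rule attains these bounds from $O(1/\varepsilon^2)$ pre-deployment examples. It uses neither the link function nor any post-deployment label. Beating it with a linear classifier is NP-hard, even when the outcome law is known. Beating it with an arbitrary classifier is hard under subexponential learning parity with noise, and unconditionally hard for statistical queries. The hardness holds separately for every link, finite score distribution and monotone objective: a linear classifier may nearly attain the first best, yet no efficient learner can beat the best threshold on the true score.

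## 1 Introduction

A published decision rule changes the people it evaluates. Applicants who fall short of a cutoff take courses or pay down debt, and some of them become qualified by doing so. Shrivastava et al. (2026) model this by drawing each label from a fixed outcome law $\eta(x)=g(w^{\star\top}x)$, evaluated at the features the agent chooses. They call the resulting problem *improvement-aware* strategic classification.

They prove that empirical risk minimization learns the best linear classifier when an oracle supplies post-deployment labels. They also give a gradient method that replaces the oracle by an estimate of $\eta$. The first result has no running-time guarantee, and the second bounds the error by a non-convex surrogate loss. Two questions remain. How close to the optimum can an efficient learner get? How much does it lose by never seeing a post-deployment label?

We answer both questions in the worst case. Define
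$$
\Psi(\tau)=\tau-(1-2\tau)\ln\frac{1-\tau}{1-2\tau}\quad(0\le\tau<\tfrac12),\qquad \Psi(\tfrac12)=\tfrac12,\qquad \Phi=\Psi^{-1}. \tag{1}
$$
If some classifier has error $v$, then a learner that knows $w^\star$ can efficiently reach error $\Phi(v)+\varepsilon$ with pre-deployment labels alone. Reaching $\Phi(v)-\varepsilon$ is intractable even with complete knowledge of $\eta$. For example, when a linear classifier has error $1\%$, error $12.9\%$ is easy to attain and $12.8\%$ is hard. In terms of accuracy, the threshold is $e/(e+1)\approx0.731$. Classical strategic classification behaves very differently: with $\eta$ known, shifting the Bayes classifier solves it exactly.

The lower bound comes from a stronger statement. A threshold on the true score $w^{\star\top}x$ sets the same target for everyone. A tilted hyperplane can use features that have no effect on the outcome to set a personal target for each agent, and so extract each agent's full effort. We show that for every link and every finite score distribution, this gain can be fully available while no constant part of it can be found efficiently.

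**Paper Organization.** Section 2 describes the model, and Section 3 compares thresholds with the first best. Section 4 gives the lower bounds and Section 5 the matching algorithm. Section 6 treats other costs and objectives. Full proofs are in the appendices.

### 1.1 Related work

Hardt et al. (2016) introduced strategic classification with fixed labels. They gave efficient algorithms for separable costs and NP-hardness for general metrics. Kleinberg and Raghavan (2020) studied rules that induce real improvement. Attias et al. (2025) and Sharma and Sun (2025) analyze learnability with improving agents and show the value of conservative classifiers.

Three papers are closest on the computational side. Tsirtsis et al. (2024) maximize profit under a fixed outcome law and prove that exact optimization is NP-hard for arbitrary cost tables. Ahmadi et al. (2022) use the same costs as we do and prove NP-hardness under constraints on false positives. Haghtalab et al. (2020) maximize total improvement under Euclidean costs. They observe that tilting a hyperplane can help, and obtain a $1/4$-approximation for smooth distributions using a density-optimization oracle. None of these papers determines an approximation threshold.

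Our reductions borrow from the hardness of agnostically learning halfspaces. Feldman et al. (2009) reduce from linear equations, and Kalai et al. (2008) from noisy parities. The interpolation of a parity on its typical inputs is taken from Daniely (2016), and the statistical query argument follows Blum et al. (1994). Huh and Kandasamy (2025) prove hardness for the related problem of contextual pricing. Our random cutoff is in the spirit of the random prices of Bergemann and Schlag (2008).

The new ingredients are an inequality that yields the exact curve (Lemma 3.2), the encoding of personal targets (Lemma 4.2), and a bound on the incentives that any nonlinear classifier can create (Lemma 4.3).

## 2 Settings

An agent has features $x\sim\mathcal D$ in $\mathbb R^d$ and may move to any point of $\mathbb R^d$. Her label at a point $z$ is $\operatorname{Bernoulli}(\eta(z))$. A *pre-deployment example* is a pair $(x,y)$ with the label drawn at $x$. We use the two assumptions of Shrivastava et al. (2026).

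**Assumption 1 (Single index).** We have $\eta(x)=g(w^{\star\top}x)$, where $w^\star\in\mathbb R^d_{\ge0}\setminus\{0\}$ and $g:\mathbb R\to[0,1]$ is continuous and non-decreasing.

They also require $\inf\{t:g(t)\ge1/2\}$ to be finite. We do not need this, and all our explicit links satisfy it.

**Assumption 2 (Linear-decomposable cost).** Moving from $x$ to $z$ costs $c(x,z)=\sum_j\alpha_j(z_j-x_j)_+$, with all $\alpha_j>0$. Acceptance is worth $\beta>0$.

**Definition 2.1 (Classifier and response).** A classifier is a measurable map $f:\mathbb R^d\to\{0,1\}$ together with a measurable response map $x\mapsto x^f$. If some point with $f=1$ can be reached from $x$ at cost at most $\beta$, then $x^f$ is a cheapest such point and the agent is *accepted*. Otherwise $x^f=x$ and she is *rejected*. The error of $f$ is
$$
\operatorname{err}_{\rm Imp}(f)=\mathbb E\big[f(x^f)(1-\eta(x^f))+(1-f(x^f))\,\eta(x^f)\big],
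$$
and its accuracy is $1-\operatorname{err}_{\rm Imp}(f)$.

The linear classifiers are $f_{w,b}(z)=\mathbf 1\{w^\top z\ge b\}$ with $w\in\mathbb R^d_{\ge0}\setminus\{0\}$. We allow $b=\pm\infty$, which gives the two constant classifiers. Put $\Delta(w)=\beta\max_jw_j/\alpha_j$, and call $b-w^\top x$ the agent's *gap*.

We use the linear response derived by Shrivastava et al. (2026, Section 3). An agent with gap in $(0,\Delta(w)]$ moves to the hyperplane along the first coordinate that maximizes $w_j/\alpha_j$. All other agents stay where they are.

We call $S=w^{\star\top}x$ the *score* and write $\Delta=\Delta(w^\star)$. Our lower bounds apply to more objectives than error.

**Definition 2.2 (Objective).** An objective charges $\ell_0(s)\in[0,1]$ for rejecting an agent with score $s$. It charges $\ell_1(s,t)\in[0,1]$ for accepting her with final score $t$, where $\ell_1$ is continuous and non-increasing in $t$. The *loss* of a classifier is the expected charge. We write $\mathrm{OPT}$ for the infimum of the loss over all classifiers, and $\mathrm{OPT}_{\rm lin}$ for the infimum over linear ones.

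Error is the objective with $\ell_0(s)=g(s)$ and $\ell_1(s,t)=1-g(t)$. It is the objective in use unless we say otherwise.

## 3 Preliminaries

Proofs for this section are in Appendix A. The *aligned classifier with cutoff $a$* is $f_{w^\star,a+\Delta}$. It accepts exactly the agents with $S\ge a$, and its loss is
$$
A(a)=\mathbb E\big[\ell_0(S)\mathbf 1\{S<a\}+\ell_1(S,\max\{S,a+\Delta\})\mathbf 1\{S\ge a\}\big]. \tag{2}
$$
Define the threshold value and the first-best value by
$$
\mathrm{THR}=\inf_{a\in[-\infty,\infty]}A(a),\qquad \mathrm{FB}=\mathbb E\min\{\ell_0(S),\ell_1(S,S+\Delta)\}.
$$
A move of cost at most $\beta$ raises the score by at most $\Delta$. Hence, for every objective,
$$
\mathrm{FB}\le\mathrm{OPT}\le\mathrm{OPT}_{\rm lin}\le\mathrm{THR}. \tag{3}
$$
The two outer quantities depend on $\mathcal D$ only through the distribution of $S$.

Our upper bounds are affine in $\mathrm{FB}$. For $\theta>0$ let
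$$
\mu_\theta=\frac{\theta}{2\theta-1+e^{-\theta}}\in(0,1),\qquad \Lambda_\theta(v)=1-\mu_\theta+\frac{\mu_\theta}{\theta}\,v .
$$

**Lemma 3.1 (The curve).** The function $\Psi$ is an increasing bijection of $[0,1/2]$. We have $\Phi(v)\le\sqrt{2v}$, and $\Phi(v)/\sqrt{2v}\to1$ as $v\to0$. For $v\in(0,1/2)$,
$$
\Lambda_{\theta(v)}(v)=\Phi(v),\qquad\text{where }\ \theta(v)=\ln\frac{1-\Phi(v)}{1-2\Phi(v)}.
$$
Finally, $1-\Lambda_1(v)=\frac e{e+1}(1-v)$ for all $v$.

The next lemma bounds post-deployment error in terms of pre-deployment quantities. Let
$$
p=\mathbb P(y=1),\qquad M=\max\{p,1-p\},\qquad N(a)=\mathbb P(y=1,\ S<a).
$$
The unobserved part of the link enters only through
$$
\rho(a)=\min\Big\{1,\frac{1-g(a+\Delta)}{g(a)}\Big\},
$$
where $\rho(a)=1$ if $g(a)=0$, and $\rho(+\infty)=0$.

**Lemma 3.2 (Cutoff inequality).** We have $\mathrm{FB}=\mathbb E[y\,\rho(S)]$. For every $a\in(-\infty,\infty]$,
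$$
A(a)\le(1-\rho(a))\,N(a)+\rho(a)\,M .
$$

The following populations show that the curve cannot be improved for aligned classifiers.

**Lemma 3.3 (Extremal populations).** Let $\Delta=1$, let $\tau\in(0,1/2)$ be rational, and let $K\ge1$. There are a piecewise linear link with rational breakpoints and a uniform distribution on $K$ rational scores in $[0,1/2]$ such that
$$
\mathrm{THR}\ge\tau\qquad\text{and}\qquad \mathrm{FB}\le\Psi(\tau)+1/K .
$$

## 4 Hardness with Oracle Access

A *profile* consists of a link $g$, an objective, and a distribution $P$ on rational scores $s_1<\dots<s_K$ with rational probabilities. We assume that $g,\ell_0,\ell_1$ can be evaluated to any precision in polynomial time. An instance *has* this profile if $\alpha_j=\beta=1$, $\eta(x)=g(x_1)$ and $x_1\sim P$. The profile determines $\mathrm{FB}$ and $\mathrm{THR}$.

An *efficient learner* is a polynomial-time randomized algorithm that receives i.i.d. examples. It always outputs a classifier, not necessarily linear, for which both $f$ and $x\mapsto x^f$ are computable in polynomial time. The learner may depend on the profile. It therefore knows $\eta$, and can simulate oracle labels and trial deployments.

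A *statistical query learner* instead asks for $\operatorname{poly}(d)$ expectations of $[-1,1]$-valued functions of an example, each to tolerance $1/\operatorname{poly}(d)$. We place no computational restriction on it or on its output.

For $\sigma\subseteq[n]$ write $\chi_\sigma(u)=\prod_{j\in\sigma}u_j$.

**Assumption 3 (Subexponential learning parity with noise).** Fix any $\zeta\in(0,1/2)$, and let $\sigma\subseteq[n]$ be uniform. A noisy parity sample is a pair $(u,r)$, where $u$ is uniform in $\{\pm1\}^n$ and $r$ is $\chi_\sigma(u)$ flipped with probability $\zeta$. No algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes independent such samples from uniform pairs with constant advantage.

For comparison, the algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(n/\log n)}$.

**Theorem 4.1 (Thresholds on the true score are computationally optimal).** Fix any profile and any $\varepsilon>0$ with $\mathrm{FB}+2\varepsilon<\mathrm{THR}$.

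(a) Given an explicit finitely supported instance with this profile, it is NP-hard to distinguish $\mathrm{OPT}_{\rm lin}\le\mathrm{FB}+\varepsilon$ from $\mathrm{OPT}_{\rm lin}\ge\mathrm{THR}-\varepsilon$.

There is also a family of instances with this profile, each with features bounded by $\operatorname{poly}(d)$ and with $\mathrm{OPT}_{\rm lin}\le\mathrm{FB}+\varepsilon$, for which the following hold.

(b) Under Assumption 3, no efficient learner reaches loss at most $\mathrm{THR}-\varepsilon$ with probability at least $\varepsilon$ on every member of the family.

(c) Unconditionally, no statistical query learner does so.

The proof rests on two lemmas. Say that an agent has *type* $i$ if her score is $s_i$, and define her personal target by
$$
t_i=\begin{cases}s_i+1&\text{if }\ell_1(s_i,s_i+1)\le\ell_0(s_i),\\ s_i+2&\text{otherwise.}\end{cases}
$$
The first target demands her whole budget, and the second is out of reach.

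Let $L=\lceil4K/\varepsilon\rceil$. Fix a rational $\kappa\in(0,1/2]$ such that changing $t$ by at most $2\kappa$ changes each $\ell_1(s_i,t)$ by at most $\varepsilon/4$. This is possible because bounded monotone continuous functions are uniformly continuous.

**Lemma 4.2 (Personal targets).** Suppose that $w_1=1$ and that the remaining weights have Euclidean norm at most $\kappa$. Suppose that with probability at least $1-\varepsilon/2$, the agent's gap under $f_{w,b}$ lies in $[t_i-s_i-\kappa,\ t_i-s_i]$, where $i$ is her type. Then $f_{w,b}$ has loss at most $\mathrm{FB}+\varepsilon$.

A converse needs care. Even a constant extra feature can help a nonlinear classifier, because it lets the classifier offer a choice between real improvement and wasted effort, and so screen the agents. A single random shift of the extra features removes this possibility.

**Lemma 4.3 (Uninformative features).** Let $x=(s_i,\ \xi+J\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Suppose that the type $i$, the vector $\xi$ and the integer $J$ are independent, and that $J$ is uniform on $[L]$. Then every classifier has loss at least $\mathrm{THR}-K/L$.

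*Proof overview of Theorem 4.1.* For (b) and (c), we encrypt the agent's type with noisy parities and append low-degree monomials of the ciphertext as extra features. A linear function of these features recovers $t_i$, so Lemma 4.2 applies. The learner cannot tell them from features that are independent of the type, to which Lemma 4.3 applies. For (a), we hide $t_i$ behind a large random multiple of a linear equation. Removing this mask requires solving the equation. The full proof is in Appendix B.

Applying the theorem to Lemma 3.3 gives the lower half of our characterization.

**Corollary 4.4.** Fix $v\in(0,1/2)$ and $\varepsilon>0$. Consider the following two tasks, with $\eta$ known.

1. Reach error at most $\Phi(v)-\varepsilon$ whenever $\mathrm{OPT}_{\rm lin}\le v$.
2. Reach accuracy at least $\big(\frac e{e+1}+\varepsilon\big)(1-\mathrm{OPT}_{\rm lin})$ on every instance.

Both tasks are NP-hard when the output must be linear. For arbitrary outputs, neither can be achieved in expectation by a statistical query learner or, under Assumption 3, by an efficient learner.

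**Remark 4.5 (Logistic link).** The square-root loss already occurs for the logistic link $g(t)=1/(1+\lambda^t)$, with rational $\lambda\in(0,1)$. Give score $0$ mass $\lambda$ and score $1$ the remaining mass. Then $\mathrm{FB}\le2\lambda^2$. A cutoff $a>0$ loses at least $\lambda/2$ on the low type. A cutoff $a\le0$ leaves all final scores at most $1$, and so loses at least $\lambda/(1+\lambda)$. Thus $\mathrm{THR}\ge\lambda/2$. Letting $\lambda\to0$ in Theorem 4.1 rules out every constant-factor approximation of the error for logistic links.

## 5 Oracle-free Learning at the Optimal Ratio

We now match Corollary 4.4. The algorithm needs the direction $w^\star$ and the costs. It does not estimate the link.

> **Algorithm 1: Random-Cutoff**
>
> **Input:** direction $w$, parameter $\theta>0$, pre-deployment examples $(x_k,y_k)_{k=1}^m$.
>
> 1. Let $\widehat M$ be the fraction of examples that carry the more frequent label.
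> 2. With probability $1-\mu_\theta$, return the constant classifier that predicts this label.
> 3. Otherwise draw $U\sim\operatorname{Unif}(0,1)$ and set $\nu=\widehat M(1-e^{-\theta U})$.
> 4. Let $\widehat a$ be the $\lceil m\nu\rceil$-th smallest value of $w^\top x_k$ among the positive examples, or $+\infty$ if there are too few.
> 5. Return $f_{w,\,\widehat a+\Delta(w)}$.

**Theorem 5.1.** Under Assumptions 1 and 2, for every distribution $\mathcal D$, the output $\widehat f$ of Algorithm 1 with $w=w^\star$ satisfies
$$
\mathbb E\operatorname{err}_{\rm Imp}(\widehat f)\le\Lambda_\theta(\mathrm{FB})+\frac2{\sqrt m}.
$$

*Proof overview.* The cutoff rejects a mass of about $\nu$ of qualified agents. By Lemma 3.2 its error is at most about $\nu+\rho(\widehat a)(M-\nu)$. The density of $\nu$ cancels the factor $M-\nu$, so the second term averages to at most $\mathrm{FB}/\theta$. Mixing in the constant classifier cancels the remaining dependence on $M$. The full proof is in Appendix C.

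Combining the theorem with (3) and Lemma 3.1 gives the upper half of the characterization.

**Corollary 5.2.** Let $m\ge4/\varepsilon^2$.

1. If $\mathrm{OPT}\le v$ with $v\in(0,1/2)$, then the choice $\theta=\theta(v)$ gives expected error at most $\Phi(v)+\varepsilon$.
2. On every instance, the choice $\theta=1$ gives expected accuracy at least $\frac e{e+1}(1-\mathrm{OPT})-\varepsilon$.

Here a linear classifier competes with all classifiers. In the lower bound, an arbitrary classifier fails against linear ones. So neither nonlinear rules nor a post-deployment oracle improve the worst-case guarantee of an efficient learner that knows $w^\star$.

An estimated direction is enough.

**Corollary 5.3.** Let $\widehat w\in\mathbb R^d_{\ge0}\setminus\{0\}$ be fixed independently of the sample. Suppose that $|\eta(z)-g(\widehat w^\top z)|\le\varepsilon_\eta$ whenever $z\ge x$ and $c(x,z)\le\beta$ for some $x\in\operatorname{supp}\mathcal D$. Then Algorithm 1 with $w=\widehat w$ has expected error at most
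$$
\Lambda_\theta(\mathrm{FB}+2\varepsilon_\eta)+2\varepsilon_\eta+2/\sqrt m .
$$

Under their regularity conditions, which include a known link, Shrivastava et al. (2026, Appendix F) obtain $\varepsilon_\eta=O(m^{-1/2})$ with high probability from pre-deployment data.

**Remark 5.4 (Attaining THR).** When $\eta$ is known, minimizing the empirical version of (2) gives expected error at most $\mathrm{THR}+4/\sqrt m$ (Appendix C). This matches Theorem 4.1 for every link and score distribution, and it needs no target $v$.

## 6 Other Costs and Objectives

Proofs for this section are in Appendix D. Shrivastava et al. (2026) list Euclidean costs and heterogeneous agents as future work. For Euclidean costs, linear classification has the same threshold.

**Theorem 6.1 (Euclidean costs).** Replace the cost by $c(x,z)=\|z-x\|_2$, and set $\Delta(w)=\beta\|w\|_2$.

(a) Theorem 5.1, Corollary 5.2 and the NP-hardness claims of Corollary 4.4 hold unchanged.

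(b) Fix a rational $\lambda\in(0,1/2)$ and $\varepsilon>0$. Given that $\mathrm{OPT}_{\rm lin}\le\lambda^2+\varepsilon$, reaching error $\lambda/2-\varepsilon$ with an arbitrary classifier is hard in the senses of Theorem 4.1(b) and (c).

The leading term $\sqrt{2v}$ of the curve needs neither Assumption 1 nor Assumption 2.

**Proposition 6.2 (Arbitrary outcome laws and agents).** Let $\eta$ be any measurable outcome law. Let each agent have her own benefit and her own non-negative cost function, with $c(x,x)=0$. Suppose that responses to $f_t=\mathbf 1\{\eta\ge1-t\}$ exist and are measurable. If $\mathrm{OPT}\le v$ with $v\in(0,1/2]$, and $t\sim\operatorname{Unif}[0,\sqrt{2v}]$, then
$$
\mathbb E\operatorname{err}_{\rm Imp}(f_t)\le\sqrt{2v}.
$$

Theorem 4.1 also settles other objectives, by reducing their approximability to a one-dimensional comparison of $\mathrm{THR}$ and $\mathrm{FB}$. As an example, take the profit $\mathbb E[(\eta(x^f)-\gamma)f(x^f)]$ of Tsirtsis et al. (2024), with rational $\gamma\in(0,1)$. It equals $1-\gamma$ minus the loss for $\ell_0=1-\gamma$ and $\ell_1=1-g(t)$.

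**Proposition 6.3 (Profit).** Under Assumptions 1 and 2, let $V$ be the first-best profit and let $W>0$ be the supremum of the profit over aligned classifiers. Then
$$
V\le W\Big(1+\ln\frac{1-\gamma}W\Big).
$$
For every rational $W\in(0,1-\gamma)$, there are profiles with aligned profit at most $W$ and with $V$ arbitrarily close to this bound. By Theorem 4.1, the logarithmic factor cannot be improved efficiently.

## 7 Conclusion

Improvement-aware classification has an exact computational threshold, and a random cutoff on the true score attains it without post-deployment labels. Anything beyond the best cutoff has to come from the distribution of the other features, and in the worst case no efficient learner can exploit it.

The lower bounds concern deterministic classifiers, worst-case feature distributions and growing dimension. The upper bound holds in expectation and needs the index direction or an estimate of it. Randomized acceptance rules remain open, as does the exact curve for nonlinear classifiers under Euclidean costs.

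## A Proofs from Section 3

**Proof of Lemma 3.1.** Direct integration gives
$$
\Psi(\tau)=\int_0^\tau\frac{\tau-\nu}{1-\tau-\nu}\,d\nu. \tag{4}
$$
So $\Psi$ is strictly increasing. It is continuous by (1), with $\Psi(0)=0$ and $\Psi(1/2)=1/2$. The denominator in (4) lies in $[1-2\tau,1]$, so
$$
\frac{\tau^2}2\le\Psi(\tau)\le\frac{\tau^2}{2(1-2\tau)}.
$$
This proves both claims about $\sqrt{2v}$.

Now put $\tau=\Phi(v)$ and $\theta=\theta(v)$. Then $v=\tau-(1-2\tau)\theta$ and $1-e^{-\theta}=\tau/(1-\tau)$. Hence
$$
\Lambda_\theta(v)=\frac{v+\theta-1+e^{-\theta}}{2\theta-1+e^{-\theta}}=\frac{2\tau\theta-\tau^2/(1-\tau)}{2\theta-\tau/(1-\tau)}=\tau .
$$
The last claim follows from $\mu_1=e/(e+1)$. ∎

**Proof of Lemma 3.2.** We have $g(s)\rho(s)=\min\{g(s),1-g(s+\Delta)\}$ and $\mathbb E[y\mid S]=g(S)$. This gives the identity for $\mathrm{FB}$. For $a=+\infty$, both sides of the inequality equal $p$. Let $a$ be finite.

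*Case 1: $\rho(a)<1$.* Each accepted agent is a false positive with probability at most $1-g(a+\Delta)=\rho(a)g(a)$. By monotonicity,
$$
g(a)\,\mathbb P(S\ge a)\le\mathbb E[g(S)\mathbf 1\{S\ge a\}]=p-N(a).
$$
Thus $A(a)\le N(a)+\rho(a)(p-N(a))$. The claim follows since $p\le M$.

*Case 2: $\rho(a)=1$.* We must show that $A(a)\le M$. By (2),
$$
A(a)\le\mathbb E\big[g(S)\mathbf 1\{S<a\}+(1-g(S))\mathbf 1\{S\ge a\}\big].
$$
If $g(a)\le1/2$, then $g(S)\le1-g(S)$ on $\{S<a\}$, and so $A(a)\le1-p$. Otherwise $1-g(S)\le g(S)$ on $\{S\ge a\}$, and so $A(a)\le p$. ∎

**Proof of Lemma 3.3.** For $q\in[0,1)$ define
$$
r(q)=\frac{(\tau-q(1-\tau))_+}{1-q}.
$$
This function is non-increasing because $\tau<1/2$, and $r(0)=\tau$. For $i\in[K]$ let $q_i=(i-1)/K$ and $s_i=q_i/2$. Let $g$ interpolate linearly between the points $(-1,0)$, $(0,1-\tau)$ and $(1+s_i,\ 1-r(q_i))$, and be constant outside their range. Then $g$ is non-decreasing and equals $1-\tau$ on $[0,1]$.

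Rejecting everyone has error $1-\tau\ge\tau$. Suppose instead that $s_i$ is the least score accepted by an aligned classifier. Then all final scores are at most $1+s_i$, so the error is at least
$$
q_i(1-\tau)+(1-q_i)\,r(q_i)\ge\tau .
$$
Finally,
$$
\mathrm{FB}\le\frac1K\sum_ir(q_i)\le\frac1K+\int_0^1r(q)\,dq .
$$
The substitution $\nu=q(1-\tau)$ turns this integral into (4). ∎

## B Proofs from Section 4

**Proof of Lemma 4.2.** The first weight is the largest, so $\Delta(w)=1$ and agents move along the first coordinate. Consider an agent whose gap lies in the stated interval. If $t_i=s_i+1$, she is accepted with final score at least $s_i+1-\kappa$. If $t_i=s_i+2$, her gap exceeds $1$ and she is rejected. In both cases her charge is within $\varepsilon/4$ of her first-best charge. The remaining agents contribute at most $\varepsilon/2$. ∎

**Proof of Lemma 4.3.** Fix a classifier and condition on $\xi$. For $j=0,\dots,L$, let $I_j$ be the set of types $i$ for which the agent $(s_i,\xi+j\mathbf 1)$ is accepted. The cost $c(x,z)$ is non-increasing in every coordinate of $x$. Therefore each $I_j$ is upward closed in the score, and $I_0\subseteq I_1\subseteq\dots\subseteq I_L$. It follows that $I_{j-1}=I_j$ for all but at most $K$ values of $j\in[L]$.

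Fix such a value $j$. We show that the loss given $J=j$ is at least $\mathrm{THR}$. If $I_j$ is empty, this loss is $A(+\infty)$.

Otherwise let $a$ be the least score of a type in $I_j=I_{j-1}$, and let $z$ be the response of the agent $(a,\ \xi+(j-1)\mathbf 1)$. Then $f(z)=1$. Her move costs at most $1$, so coordinatewise
$$
z\le(a+1,\ \xi+j\mathbf 1).
$$
Each agent $(s_i,\xi+j\mathbf 1)$ with $i\in I_j$ can therefore reach $z$ at cost at most $(a+1-s_i)_+$. Her own response costs no more than this, so her final score is at most $\max\{s_i,a+1\}$. The types with $s_i<a$ are rejected. The type still has distribution $P$ after conditioning, so by (2) the conditional loss is at least $A(a)$.

Averaging over $J$ and $\xi$ gives loss at least $(1-K/L)\,\mathrm{THR}\ge\mathrm{THR}-K/L$. ∎

### B.1 Proof of Theorem 4.1(a)

We use the following theorem of Guruswami and Raghavendra (2009). For every constant $\varepsilon'\in(0,1/2)$, given a system of linear equations with integer coefficients, it is NP-hard to distinguish two cases:

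- some integer assignment satisfies at least a $1-\varepsilon'$ fraction of the equations;
- no real assignment satisfies more than an $\varepsilon'$ fraction.

Take $\varepsilon'=\varepsilon/4$. Write equation $k$ as $h_k^\top(u,1)=0$, with $h_k\in\mathbb Z^{n+1}$ and unknown $u\in\mathbb R^n$. By Cramer's rule, we can compute an integer $B\ge1$ of polynomial bit length with two properties:

1. Every solvable subsystem has a solution with $\|u\|_\infty\le B$.
2. Every unsolvable subsystem has an integer combination, with coefficient vector of $\ell_1$ norm at most $B$, that equates $0$ with a nonzero integer.

By the second property, for every real $u$, the equations with $|h_k^\top(u,1)|<1/B$ form a solvable subsystem.

*Construction.* Set
$$
\bar t=1+\max_i|t_i|,\qquad R=B\bar t\,(3+1/\kappa),\qquad C=(n+1)B/\kappa .
$$
Draw independently a type $i$ from $P$, a uniform equation $k$, and a uniform $J\in[L]$. The agent's features are
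$$
x=(s_i,\ C\xi,\ -C\xi),\qquad \xi=RJh_k-t_ie_{n+1},
$$
where $e_{n+1}$ is the last basis vector. This distribution has the required profile and can be listed in polynomial time.

*Completeness.* In the first case, some $u$ with $\|u\|_\infty\le B$ satisfies a $1-\varepsilon/4$ fraction of the equations. Write $\bar u=(u,1)=\bar u_+-\bar u_-$ in positive and negative parts. Take $w=(1,\ \bar u_+/C,\ \bar u_-/C)$ and $b=0$. The extra weights have norm at most $\kappa$. When equation $k$ is satisfied, $w^\top x=s_i+\bar u^\top\xi=s_i-t_i$, so the gap is $t_i-s_i$. Lemma 4.2 gives $\mathrm{OPT}_{\rm lin}\le\mathrm{FB}+\varepsilon$.

*Soundness.* Suppose the second case holds. Constant classifiers have loss at least $\mathrm{THR}$, so consider $f_{w,b}$ with $b$ finite. Normalize so that $\max_jw_j=1$. Write $w=(w_1,w',w'')$ and $\bar w=C(w'-w'')$. The agent's gap is
$$
G=G^0+t_i\bar w_{n+1},\qquad\text{where }\ G^0=b-RJ\,\bar w^\top h_k-w_1s_i .
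$$
Agents move along the first coordinate exactly when $w_1=1$. So, with $\omega=\mathbf 1\{w_1=1\}$, an agent of type $i$ and gap $G$ is charged
$$
F_i(G)=\begin{cases}\ell_0(s_i)&\text{if }G>1,\\ \ell_1(s_i,\ s_i+\omega G_+)&\text{if }G\le1.\end{cases}
$$

We first show that $\mathbb EF_i(G^0)\ge\mathrm{THR}$. Condition on $(k,J)$. The types with $G^0\le1$ are upward closed in the score. If there are none, the conditional expectation is $A(+\infty)$. Otherwise let $a$ be their least score. For $s_i\ge a$,
$$
\omega\,G^0_+\le\omega\,\big(1-w_1(s_i-a)\big)_+\le\big(1-(s_i-a)\big)_+ . \tag{5}
$$
So $s_i+\omega G^0_+\le\max\{s_i,a+1\}$, and the conditional expectation is at least $A(a)$.

It remains to compare $G$ with $G^0$. They differ by at most $\delta=\bar t\,|\bar w_{n+1}|$, so we may assume that $\delta>0$. Apply the property of $B$ to $u=(\bar w_1,\dots,\bar w_n)/\bar w_{n+1}$. All but an $\varepsilon/4$ fraction of the equations then satisfy $|\bar w^\top h_k|\ge|\bar w_{n+1}|/B$.

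Fix such an equation $k$ and a type $i$. Distinct values of $J$ give values of $G^0$ that are at least $(3+1/\kappa)\delta$ apart.

- If $\delta\le\kappa$, then $|F_i(G)-F_i(G^0)|\le\varepsilon/4$ unless $G^0\in[1-\delta,1+\delta]$.
- If $\delta>\kappa$, then $F_i(G)=F_i(G^0)$ unless $G^0\in[-\delta,1+\delta]$.

In each case the exceptional interval is shorter than $(3+1/\kappa)\delta$, so it is hit by at most one value of $J$. The loss of $f_{w,b}$ is therefore at least
$$
\mathrm{THR}-\frac\varepsilon4-\frac1L-\frac\varepsilon4\ge\mathrm{THR}-\varepsilon. \qquad ∎
$$

### B.2 Proof of Theorem 4.1(b) and (c)

*Construction.* Fix a rational $\zeta\in(0,\varepsilon/(4K)]$. Let $D=\lceil\sqrt{2n\ln(2/\zeta)}\rceil$, with $n$ large enough that $D\le n$. Set
$$
H=(D+1)\,n^D\Big(1+\sum_k|t_k|\Big),\qquad R=LH/\kappa .
$$
Draw independently a type $i$ from $P$, a uniform $J\in[L]$, and $K$ noisy parity samples $(u_k,r_k)$ with secret $\sigma$ and noise rate $\zeta$. Put $r'_i=-r_i$, and $r'_k=r_k$ for $k\ne i$. The agent's features are
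$$
x=(s_i,\ R\phi+J\mathbf 1,\ -R\phi+J\mathbf 1),\qquad \phi=\big(r'_k\,\chi_I(u_k)\big)_{k\in[K],\ I\subseteq[n],\ |I|\le D}.
$$
Call this distribution $\mathcal D_\sigma$. The family consists of these distributions for all $\sigma$ and all large $n$.

The dimension is $d=1+2K\sum_{j\le D}\binom nj$. Since $D=\Theta(\sqrt n)$ and $\binom nD\ge(n/D)^D$, we have $d=n^{\Theta(D)}=2^{\Theta(\sqrt n\log n)}$. In particular, the features are bounded by $\operatorname{poly}(d)$.

Let $\mathcal D_{\rm null}$ be the same construction with uniform pairs $(u_k,r_k)$. There $\phi$ is independent of $(i,J)$. By Lemma 4.3,
$$
\text{every classifier has loss at least }\mathrm{THR}-\varepsilon/4\text{ on }\mathcal D_{\rm null}. \tag{6}
$$

*A good linear classifier for $\mathcal D_\sigma$.* The parity $\chi_\sigma(u)$ is a function of $\sum_{j\in\sigma}u_j$. This sum has fixed parity, so it takes at most $D+1$ values in $[-D,D]$. Lagrange interpolation on those values gives a multilinear polynomial $Q$ of degree at most $D$ such that
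$$
Q(u)=\chi_\sigma(u)\qquad\text{whenever }\ \Big|\sum_{j\in\sigma}u_j\Big|\le D .
$$
Each linear factor in the Lagrange formula has coefficient $\ell_1$ norm at most $(n+D)/2\le n$. This norm is submultiplicative, so $Q$ has coefficient norm at most $(D+1)n^D$.

By Hoeffding's inequality, $Q(u)\ne\chi_\sigma(u)$ with probability at most $2e^{-D^2/(2n)}\le\zeta$. Hence, with probability at least $1-2K\zeta\ge1-\varepsilon/2$, we have $r_kQ(u_k)=1$ for all $k$. On this event,
$$
\sum_{k=1}^Kt_k\,\frac{1-r'_kQ(u_k)}2=t_i .
$$
The left side equals $b+h^\top\phi$, where $b=\frac12\sum_kt_k$ and $h$ is a fixed vector with $\|h\|_1\le H$.

Take $w=(1,\ h_-/R,\ h_+/R)$. Then $w^\top x=s_i-h^\top\phi+J\|h\|_1/R$. On the event above, the gap under $f_{w,b}$ is
$$
t_i-s_i-J\|h\|_1/R\ \in\ [t_i-s_i-\kappa,\ t_i-s_i].
$$
The extra weights have norm at most $H/R\le\kappa$. Lemma 4.2 gives $\mathrm{OPT}_{\rm lin}\le\mathrm{FB}+\varepsilon$.

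*Part (b).* Suppose an efficient learner succeeds with probability at least $\varepsilon$ on every $\mathcal D_\sigma$. Given pairs $(u,r)$ that are either noisy parities or uniform, build agents as above and draw their labels from $g(s_i)$. This does not require $\sigma$, and the error from finite precision can be made negligible.

Run the learner. Then apply its response map to a constant number of fresh agents, to test whether the loss is at most $\mathrm{THR}-\varepsilon$ or at least $\mathrm{THR}-\varepsilon/4$. Use enough agents that the test errs with probability at most $\varepsilon/4$.

On noisy parities, the test reports the smaller loss with probability at least $3\varepsilon/4$. On uniform pairs it does so with probability at most $\varepsilon/4$, by (6). The running time is $\operatorname{poly}(d)=2^{O(\sqrt n\log n)}$, contradicting Assumption 3.

*Part (c).* After averaging over the label, each query is a function of $(i,J,(u_k,r'_k)_k)$. The density of this tuple under $\mathcal D_\sigma$, relative to $\mathcal D_{\rm null}$, is
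$$
1+Z_\sigma=\prod_{k=1}^K\Big(1+(1-2\zeta)(-1)^{\mathbf 1\{k=i\}}\,r'_k\,\chi_\sigma(u_k)\Big).
$$
Expand $Z_\sigma$ as a sum over nonempty subsets of $[K]$, and take inner products under the null distribution. Terms from different subsets are orthogonal because the $r'_k$ are independent uniform signs. Terms from the same subset and different secrets are orthogonal because distinct parities are. So the $Z_\sigma$ are pairwise orthogonal, and $\|Z_\sigma\|^2\le2^K$.

By Bessel's inequality, every function $\psi$ with $|\psi|\le1$ satisfies
$$
\sum_\sigma\big(\mathbb E_\sigma\psi-\mathbb E_{\rm null}\psi\big)^2\le2^K .
$$

Suppose the learner makes $q$ queries of tolerance $\tau_0$, where we may assume $\tau_0\le\varepsilon/4$. Use the oracle that returns the null expectation whenever it is within tolerance, and the true expectation otherwise. Fix the learner's coins, and let $f$ be its output when every answer is the null expectation. Treat the charge under $f$ as one more query.

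For all but $(q+1)2^K/\tau_0^2=2^{o(n)}$ of the $2^n$ secrets, all $q+1$ expectations are within $\tau_0$ of their null values. For these secrets the learner outputs $f$, and by (6) its loss is at least $\mathrm{THR}-\varepsilon/2$. Averaging over the coins, some secret has success probability $o(1)$. ∎

### B.3 Proof of Corollary 4.4

For the first task we may assume $\varepsilon\le\Phi(v)$. Choose a rational $\tau\in(\Phi(v)-\varepsilon/2,\ \Phi(v))$. Then $\Psi(\tau)<\min\{v,\tau\}$. For $K$ large and $\varepsilon'\le\varepsilon/4$ small, the profile of Lemma 3.3 satisfies
$$
\mathrm{FB}+\varepsilon'\le v,\qquad \mathrm{FB}+2\varepsilon'<\tau\le\mathrm{THR}.
$$
Apply Theorem 4.1 with $\varepsilon'$. A linear classifier of error at most $\Phi(v)-\varepsilon<\tau-\varepsilon/2$ can be checked in polynomial time, and it separates the two cases of part (a). By Markov's inequality, a learner with expected error at most $\tau-\varepsilon/2$ reaches error at most $\tau-\varepsilon/4$ with probability at least $\varepsilon/4$. Parts (b) and (c) exclude this.

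For the second task take $v=\Psi\big(\frac{e-1}{2e-1}\big)$, so that $\theta(v)=1$. Lemma 3.1 gives $1-\Phi(v)=\frac e{e+1}(1-v)$. When $\mathrm{OPT}_{\rm lin}\le v$, the ratio $\frac e{e+1}+\varepsilon$ therefore gives error at most $\Phi(v)-\varepsilon(1-v)$. This would solve the first task. ∎

## C Proofs from Section 5

**Proof of Theorem 5.1.** Write $\mu=\mu_\theta$ and $S_k=w^{\star\top}x_k$. Define
$$
\widehat N(a)=\frac1m\sum_ky_k\mathbf 1\{S_k<a\},\qquad \delta=\sup_{a\in(-\infty,\infty]}|\widehat N(a)-N(a)| .
$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$. Apply it to the variable that equals $\arctan S$ if $y=1$ and $2$ otherwise. Integrating over $t$ gives $\mathbb E\delta\le2/\sqrt m$. Taking $a=\infty$ shows that $|\widehat M-M|\le\delta$.

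Condition on the sample. The constant classifier of step 2 causes no movement, so its error is at most $1-\widehat M+\delta$.

In step 4, at most $\lceil m\nu\rceil-1$ positive examples lie strictly below $\widehat a$. Hence $N(\widehat a)\le\nu+\delta$, and Lemma 3.2 gives
$$
A(\widehat a)\le\nu+\rho(\widehat a)(\widehat M-\nu)+\delta .
$$
The variable $\nu$ has density $1/(\theta(\widehat M-\nu))$ on $(0,\widehat M(1-e^{-\theta}))$. Each positive example is selected on an interval of values of $\nu$ of length at most $1/m$, and $\rho(+\infty)=0$. Therefore
$$
\mathbb E_U\big[\rho(\widehat a)(\widehat M-\nu)\big]\le\frac1{\theta m}\sum_ky_k\,\rho(S_k).
$$
Also,
$$
\mathbb E_U\,\nu=\widehat M\Big(1-\frac{1-e^{-\theta}}\theta\Big)=\frac{1-\mu}\mu\,\widehat M .
$$
Combining the two branches, the expected error given the sample is at most
$$
(1-\mu)(1-\widehat M)+(1-\mu)\widehat M+\frac\mu{\theta m}\sum_ky_k\,\rho(S_k)+\delta. \tag{7}
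$$
The first two terms sum to $1-\mu$. By Lemma 3.2, the third has expectation $\mu\,\mathrm{FB}/\theta$. ∎

**Proof of Corollary 5.3.** Define $N$, $M$, $\rho$ and $A$ using the law $\widetilde\eta(z)=g(\widehat w^\top z)$, and let $\widetilde{\mathrm{FB}}$ be its first-best value. Then (7) bounds the expected error under $\widetilde\eta$, for any sample.

The labels are drawn from $\eta$, which is within $\varepsilon_\eta$ of $\widetilde\eta$ on the support. Hence
$$
\mathbb E\delta\le2/\sqrt m+\varepsilon_\eta,\qquad \mathbb E[y\,\rho(\widehat w^\top x)]\le\widetilde{\mathrm{FB}}+\varepsilon_\eta .
$$
Under either law, an agent's best reachable qualification is the maximum of that law over $\{z\ge x:c(x,z)\le\beta\}$. So $\widetilde{\mathrm{FB}}\le\mathrm{FB}+\varepsilon_\eta$. Responses to the output lie in the same set, so its true error exceeds its error under $\widetilde\eta$ by at most $\varepsilon_\eta$. Adding these terms gives the bound. ∎

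**Proof of Remark 5.4.** Raising the cutoff to the next sample score does not change which examples are accepted, and it cannot increase the empirical error. So it suffices to try the $m$ sample scores and $+\infty$.

For each cutoff, the integrand of (2) is a unimodal function of $S$ with values in $[0,1]$, so its total variation is at most $2$. The empirical and true errors thus differ by at most twice the uniform distance between the empirical and true distribution functions of $S$. That distance has expectation at most $2/\sqrt m$. The minimum empirical error has expectation at most $\mathrm{THR}$, and the claim follows. ∎

## D Proofs from Section 6

**Proof of Theorem 6.1.** Under the Euclidean cost, an agent with gap $G\in(0,\Delta(w)]$ moves to $x+Gw/\|w\|_2^2$. So (2) and (3) still hold. They are the only facts about responses used in Lemmas 3.2 and 3.3, Theorem 5.1 and Corollary 5.2.

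Lemma 4.2 also still holds. Its weights satisfy $1\le\|w\|_2^2\le1+\kappa^2$. An agent with gap in $[1-\kappa,1]$ is accepted and gains at least $(1-\kappa)/(1+\kappa^2)\ge1-2\kappa$ in score. An agent with gap at least $2-\kappa>\sqrt{1+\kappa^2}$ is rejected.

*(a)* In the soundness argument of Appendix B.1, normalize so that $\|w\|_2=1$. The formula for $F_i$ then holds with $\omega=w_1\in[0,1]$, and only (5) needs to be checked. The scores in Lemma 3.3 lie in $[0,1/2]$, so $t=s_i-a\in[0,1/2]$. For such $t$,
$$
(1-t)-w_1(1-w_1t)=(1-w_1)\big(1-t(1+w_1)\big)\ge0,
$$
which gives (5). The rest of Appendices B.1 and B.3 is unchanged.

*(b)* Give score $0$ mass $\lambda$ and score $1/2$ mass $1-\lambda$. Let $g$ interpolate linearly between
$$
(-1,0),\quad(0,\tfrac12),\quad(0.9,\tfrac12),\quad(1,1-\lambda),\quad(1.1,1-\lambda),\quad(1.5,1),
$$
and be constant outside their range. Then $\mathrm{FB}\le\lambda^2$.

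Suppose that the extra features $\xi$ are independent of the type. Fix a classifier and condition on $\xi$. If the agent $(0,\xi)$ is rejected, or is accepted with final score at most $0.9$, then the conditional error is at least $\lambda/2$.

Otherwise she moves to an accepted point $z$ with $z_1>0.9$, and
$$
\|z-(\tfrac12,\xi)\|_2^2=\|z-(0,\xi)\|_2^2-z_1+\tfrac14<0.35 .
$$
The agent $(\frac12,\xi)$ is then accepted after a move shorter than $0.6$. Her final score is below $1.1$, so the conditional error is at least $(1-\lambda)\lambda\ge\lambda/2$.

Thus every classifier has error at least $\lambda/2$ on $\mathcal D_{\rm null}$. Appendix B.2 now applies with this bound in place of (6). ∎

**Proof of Proposition 6.2.** For an agent with features $x$, let $r=1-\sup\{\eta(z):c(x,z)\le\beta\}$, using her own cost and benefit. Every classifier errs on her with probability at least $\min\{\eta(x),r\}\ge\eta(x)\,r$. So $\mathbb E[\eta(x)\,r]\le v$.

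The classifier $f_t$ accepts her whenever $t>r$, and it errs on an accepted agent with probability at most $t$. Its error on her is therefore at most $t+\eta(x)\mathbf 1\{t\le r\}$. Averaging over agents and over $t\sim\operatorname{Unif}[0,h]$ gives at most $h/2+v/h$. Take $h=\sqrt{2v}$. ∎

**Proof of Proposition 6.3.** Put $h=1-\gamma$ and $X=g(S+\Delta)-\gamma$, so that $V=\mathbb EX_+$. For $t\in(0,h]$, the aligned classifier with cutoff $\inf\{s:g(s+\Delta)\ge\gamma+t\}$ earns at least $t\,\mathbb P(X\ge t)$. Hence
$$
V=\int_0^h\mathbb P(X\ge t)\,dt\le\int_0^h\min\{1,W/t\}\,dt=W\Big(1+\ln\frac hW\Big).
$$

For tightness we use the equal-revenue distribution from auction theory. Take the uniform distribution on the scores $s_i=q_i/2$ from the proof of Lemma 3.3. Let $g$ interpolate linearly between $(-1,0)$, $(0,\gamma)$, $(\frac12,\gamma)$, the points
$$
\big(1+s_i,\ \gamma+\min\{h,\ W/(1-q_i)\}\big),\qquad i\in[K],
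$$
and $(2,1)$, and be constant outside their range.

An aligned classifier whose least accepted score is $s_i$ accepts mass $1-q_i$, with final scores at most $1+s_i$. It therefore earns at most $W$. As $K\to\infty$, the first-best profit tends to
$$
\int_0^1\min\Big\{h,\frac W{1-q}\Big\}\,dq=W\Big(1+\ln\frac hW\Big). \qquad ∎
$$
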